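# Sharp Sample Complexity Exponents for Data-Driven Optimal Control of Lipschitz Systems With Quadratic Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error bounds for model-free adaptive dynamic programming (ADP) assume that a Q-function has been learned accurately. This paper determines how much data near-optimal control requires. The plant is an unknown deterministic system with $n\ge2$ states, $m$ inputs, and Lipschitz constant $L>1$, observed without noise. The utility is quadratic, and the optimal cost-to-go is at most $\lambda$ times the preceding utility. The task is to incur at most $\kappa$ times the optimal cost from every state in the unit ball, counting cost until a small target ball is reached. Without discounting and for fixed $L$ and $\kappa$, the minimax number $N$ of transitions satisfies $\log_LN=(n+m)[T+O(\ln\lambda)]$, where $T=\lambda\kappa\ln\frac{\kappa}{\kappa-1}+O(1)$. A Q-iteration on offline data attains this exponent, and no adaptive or randomized method improves it. For $\lambda\ge L^2$ and sufficiently weak discounting and large $L$, we also obtain the exact exponent as $\kappa\to1$. For one initial state, adaptive experiments, and no discounting, we prove $\log_LN\sim n(\sqrt{T^2+n^2/m^2}-n/m)$ as $n,\lambda\to\infty$ with $m,L,\kappa$ fixed.**

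***Index Terms*—Adaptive dynamic programming (ADP), curse of dimensionality, data-driven control, Q-function, sample complexity.**

## I. Introduction

DYNAMIC programming solves nonlinear optimal control problems, but it needs a model and its cost grows rapidly with the state dimension. Adaptive dynamic programming (ADP) addresses both difficulties through approximation. Its action-dependent versions learn a Q-function directly from measured transitions.

Much of the error analysis of ADP rests on one condition: the optimal cost-to-go is at most $\lambda$ times the preceding utility. Rantzer [1] used it for relaxed dynamic programming, and Grüne and Rantzer [2] applied it to receding horizon control. Yan *et al.* [3] considered unknown Lipschitz systems described by an offline data set, and bounded the Q-functions of policy iteration in terms of assumed relative errors. Their analysis leaves open how large the data set must be and whether bypassing a model saves data.

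The complexity of related problems is known. Chow and Tsitsiklis [4] obtained tight bounds for stochastic systems with Lipschitz transition densities, a class that excludes deterministic plants. Ni *et al.* [5] treated deterministic systems with Lipschitz optimal Q-functions. Fonteneau *et al.* [6] derived finite-horizon guarantees from scattered data, with constants that can grow geometrically in the horizon. Capuzzo Dolcetta and Ishii [7] gave discretization rates for value functions that are only Hölder continuous. Kearns *et al.* [8] planned from one state at a cost independent of the size of the state space, and Buşoniu *et al.* [9] did so for continuous inputs when the discount dominates the Lipschitz constant. Recent studies address minimax rates for fitted Q-iteration [10] and the sample complexity of Lyapunov-based control [11]. To our knowledge, matching upper and lower exponents were not known under the assumptions of [3].

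This paper provides them for quadratic utility and noise-free data, with cost counted until a small target ball is reached. For the undiscounted problem with $n\ge2$ and large $\lambda$, a controller with cost ratio $\kappa$ on the unit ball requires

$$N=L^{(1+o(1))(n+m)\lambda\kappa\ln\frac{\kappa}{\kappa-1}}$$

transitions, and this number suffices. Thus $\lambda$, which enters the iteration counts of [3] polynomially, enters the data requirement exponentially, even with two states and one input. The lower bound persists when a stabilizing policy is supplied. We also determine the exponent for control from one initial state with adaptive experiments, as $n$ and $\lambda$ grow. It saturates once $n$ is much larger than $m\lambda$, which locates the end of the curse of dimensionality for that task.

Section II defines the learning problem. Section III proves the bounds for all initial states, and Section IV treats one initial state. Section V evaluates the formulas, and Section VI concludes.

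## II. Problem Formulation

Consider the system and cost

$$x_{k+1}=f(z_k),\qquad J=\sum_{k=0}^\infty\gamma^k|z_k|^2, \tag{1}$$

where $z_k=(x_k,u_k)\in\mathbb R^n\times\mathbb R^m$, $m\ge1$, $0<\gamma\le1$, and $|\cdot|$ is the Euclidean norm. Write $d=n+m$. Positive definite state and input weights reduce to (1) by linear changes of coordinates.

Let $V^*(x)$ be the infimum of $J$ over all input sequences. A finite infimum is attained, since the sublevel sets of $J$ are compact in the product topology. The optimal Q-function is

$$Q^*(z)=|z|^2+\gamma V^*(f(z)).$$

*Assumption 1:* The map $f$ is $L$-Lipschitz, and $V^*(f(z))\le\lambda|z|^2$ for every $z\in\mathbb R^d$.

These are global versions of the hypotheses of [3]. Let $\mathcal F$ be the class of such maps. With $\Lambda=1+\gamma\lambda$, every $f\in\mathcal F$ satisfies

$$Q^*(z)\le\Lambda|z|^2,\qquad |x|^2\le V^*(x)\le\Lambda|x|^2. \tag{2}$$

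A finite data set cannot resolve all scales near the origin. We therefore fix $0<r\le1/2$ and let $J_r(x)$ be the cost accumulated before the first time that $|x_k|<r$. If there is no such time, $J_r$ is the full sum. For $\gamma=1$, finiteness of $J_r$ implies that the target ball is reached.

*Definition 1:* A learner evaluates $f$ at $N$ points, which it may choose adaptively and at random. It then returns a causal controller, which may have memory and may continue to learn from its own trajectory. For $\kappa>1$, let $N_{\rm all}$ be the least $N$ such that some learner achieves

$$J_r(x)\le\kappa V^*(x)\quad\text{for all }|x|\le1 \tag{3}$$

with probability at least $1/2$, for every $f\in\mathcal F$. Define $N_{\rm one}$ in the same way, requiring the inequality only at $x=e_1=(1,0,\ldots,0)$.

The results are expressed through

$$P=\kappa\Lambda,\quad \theta=1-\frac1P,\quad \rho=\sqrt{\frac\theta\gamma},\quad M=\frac L\rho,\quad g=\theta M=\gamma\rho L$$

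and the two quantities

$$T=\frac{\ln(1-1/\kappa)}{\ln\theta},\qquad H=M^T=(\sqrt\gamma L)^T\sqrt{\frac\kappa{\kappa-1}}. \tag{4}$$

The proofs identify $T$ as the horizon over which predictions must be accurate, and $1/H$ as the resolution that this requires.

*Assumption 2:* For some $\eta\in(0,1)$, we have $\rho^2\le1-\eta/P$ and $g\ge1+\eta$.

*Remark 1:* The first inequality makes every static feedback that is globally $\kappa$-optimal exponentially stabilizing. The second says that the dynamics may amplify an error faster than its effect on the cost decays. For $\gamma=1$ and fixed $L>1$, both hold with a fixed $\eta$ for all large $\lambda$.

Assumption 2 implies $\gamma,\rho\ge1/L$, $\theta\ge L^{-2}$, and $1+\eta\le g\le L\le M\le L^2$. In Section III, $c$ and $C$ denote positive constants depending only on $L$ and $\eta$. Their values may change from line to line.

## III. Sample Complexity of Data-Driven ADP

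### A. Upper Bound From Offline Data

The first lemma shows that an optimal trajectory has a good stopping point within $T+1$ steps. It is in the spirit of the receding horizon estimates in [2] and [12].

*Lemma 1:* Let Assumptions 1 and 2 hold, and let $z_k$ be an optimal trajectory from $x\ne0$. Then $|z_k|^2\le\rho^{2k}V^*(x)$ for all $k$. Moreover, there is an integer $1\le t\le T+1$ such that $|x_t|\le\rho|x|$ and

$$\sum_{k<t}\gamma^k|z_k|^2+P\gamma^t|x_t|^2\le\Big(\kappa-\frac{\kappa-1}P\Big)V^*(x). \tag{5}$$

*Proof:* Put $\ell_k=\gamma^k|z_k|^2/V^*(x)$. These numbers sum to one, and (2) gives $\sum_{j\ge k}\ell_j\le\Lambda\ell_k$. Successive tails therefore shrink by at least the factor $1-1/\Lambda\le\theta$. Hence $\ell_k\le\theta^k$, which is the first assertion.

Let $\kappa'=\kappa-(\kappa-1)/P$ and $b_k=\kappa'-\sum_{j<k}\ell_j$. Let $t$ be the first index with $P\ell_t\le b_t$. Since $P\ell_0\ge\kappa>b_0$, we have $t\ge1$. For $k<t$, we have $b_{k+1}=b_k-\ell_k<\theta b_k$. Consequently, for $k\le t$,

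$$\kappa\theta^k\ge b_k\ge\kappa'-1=\kappa\theta^{T+1}.$$

Thus $t$ exists and $t\le T+1$. Its definition gives (5). Finally,

$$P\gamma^t|x_t|^2\le\kappa\theta^tV^*(x)\le P\theta^t|x|^2,$$

so $|x_t|\le\rho^t|x|$. ■

Let the data be $(z^i,f(z^i))$, where $z^i=(x^i,u^i)$. Call them *$\delta$-dense* if every $z$ with $r\le|z|\le2\sqrt\Lambda$ satisfies $|z-z^i|\le\delta|z^i|$ for some $i$.

We store one Q-value per sample. Starting from $\hat Q_0^i=0$, define

$$\hat V_j(x)=\begin{cases}0,&|x|<r,\\ \min\{\hat Q_j^i:|x-x^i|\le\delta|z^i|\},&|x|\ge r,\end{cases} \tag{6}$$

$$\hat Q_{j+1}^i=(1+\delta)^2|z^i|^2+\gamma\max_{|y-f(z^i)|\le L\delta|z^i|}\hat V_j(y). \tag{7}$$

An empty minimum is $+\infty$. The maximum in (7) involves only finitely many different minima. The iterates therefore increase to a fixed point $(\hat Q,\hat V)$, possibly with infinite entries. The feedback $\hat\mu(x)$ is the input $u^i$ of a minimizing sample in (6) at this fixed point, and is zero where no sample is selected. Treating interpolation error as an adversary follows [6] and [13].

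*Theorem 1:* Let Assumptions 1 and 2 hold. There is $c_0=c_0(L,\eta)>0$ such that, for $\delta$-dense data with $\delta\le c_0/(P^2H)$, the feedback $\hat\mu$ satisfies

$$J_r(x)\le\hat V(x)\le\kappa V^*(x),\qquad |x|\le1.$$

A data set chosen in advance therefore gives

$$N_{\rm all}\le(CP^2H)^d\ln(P/r). \tag{8}$$

*Proof:* The proof has three parts.

1) Suppose $|x|\ge r$ and $\hat V(x)<\infty$, and let $i$ be the minimizing index. Then $|(x,u^i)-z^i|\le\delta|z^i|$, so (7) gives

$$\hat V(x)\ge|(x,u^i)|^2+\gamma\hat V(f(x,u^i)).$$

Summing along the closed loop yields $J_r\le\hat V$.

2) We prove $\hat V_j\le\kappa V^*$ on the unit ball by strong induction on $j$. Fix $r\le|x|\le1$, put $A=\sqrt{V^*(x)}$, and take $z_k$ and $t$ from Lemma 1.

Starting from $\tilde x_0=x$, proceed as long as $k<\min(t,j)$ and $|\tilde x_k|\ge r$. Put $\tilde z_k=(\tilde x_k,u_k)$ and choose a sample with $|\tilde z_k-z^i|\le\delta|z^i|$. Let $\tilde x_{k+1}$ attain the maximum defining $\hat Q^i_{j-k}$. For $\delta\le1/2$,

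$$\hat V_{j-k}(\tilde x_k)\le(1+C\delta)|\tilde z_k|^2+\gamma\hat V_{j-k-1}(\tilde x_{k+1}) \tag{9}$$

and $|\tilde x_{k+1}-f(\tilde z_k)|\le4L\delta|\tilde z_k|$.

Write $|\tilde x_k-x_k|=\phi_k\rho^kA$. Then

$$\phi_0=0,\qquad \phi_{k+1}\le M[\phi_k+4\delta(1+\phi_k)].$$

For small $c_0$, induction gives

$$\phi_k\le C\delta M^k\le Cc_0/P^2\le1,\qquad k\le T+1. \tag{10}$$

In particular, $|\tilde z_k|\le2A\le2\sqrt\Lambda$, so all required samples exist.

If the construction stops in the target ball or at $k=j$, the remaining value in (9) is zero. Otherwise it stops at $k=t$, where

$$|\tilde x_t|\le\rho+Cc_0\sqrt\Lambda/P^2\le1$$

by Assumption 2. The induction hypothesis and (2) then bound the remaining value by $P|\tilde x_t|^2$.

By (10),

$$\gamma^k(|\tilde x_k|^2-|x_k|^2)\le3\phi_k\theta^kA^2\le C\delta g^kA^2.$$

Summing (9) and using (5), we obtain in every case

$$\hat V_j(x)\le\Big(\kappa-\frac{\kappa-1}P+C\delta Pg^T\Big)A^2.$$

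Since $g^T=H(\kappa-1)/\kappa$, the right side is at most $\kappa A^2$ for small $c_0$.

3) A maximal $\delta R$-separated subset of the shell $R\le|z|\le2R$ has at most $(5/\delta)^d$ points, by comparison of volumes. At most $C\ln(P/r)$ shells are needed. This proves (8). ■

### B. Lower Bound for Arbitrary Learners

Hiding a small bump in an otherwise known function is the classical method for Lipschitz optimization [14]. Here the resulting system must also satisfy Assumption 1 at every state, with the prescribed constants. We construct a plant on which a whole range of inputs has exactly the same cost. From any state, four correctly chosen inputs release a perturbation of size about $1/H$. It grows for about $T$ steps and then accelerates convergence.

Write $x=(a,y)\in\mathbb R^{n-1}\times\mathbb R$, and let $q_\pm=\max(\pm q,0)$ for real $q$. For $a\ne0$, put

$$s=|a|,\qquad\omega=a/s,\qquad w=y/s,\qquad v=u/s.$$

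A small constant $\sigma=\sigma(L,\eta)>0$ will be fixed in Lemma 2. Define

$$\zeta=\sigma^3(1-1/L),\quad K_0=\lceil4L^2/\zeta\rceil,\quad K=\lfloor T\rfloor-K_0-9,\quad\delta=\sigma M^{-K}.$$

Once $\sigma$ is fixed, $\delta\le C/H$. If $H$ exceeds a sufficiently large constant, then $K\ge1$ and $\delta\le\sigma^2/2$.

Choose a maximal $2\delta$-separated set $\omega_1,\ldots,\omega_I$ of unit vectors in $\mathbb R^{n-1}$. The balls of radius $4\delta$ about these points cover the shell $1-2\delta\le|a|\le1+2\delta$. Comparison of volumes gives

$$I\ge(4\delta)^{2-n}. \tag{11}$$

Let $\Delta=\sigma^2/(2P)$ and $\pi(z)=(\ln s\bmod\Delta,\,w,\,v)$. To each $\omega_i$ assign a hidden point

$$p_i\in\mathcal D=(\mathbb R/\Delta\mathbb Z)\times[-\sigma^2,-\sigma^2/2]\times\{v:|v|\le\sigma/2\}.$$

If $|\omega-\omega_i|<\delta$, set

$$\beta=\max\{|\omega-\omega_i|,\ \delta-\operatorname{dist}(\pi(z),p_i)\}, \tag{12}$$

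using the Euclidean product metric. If there is no such $i$, set $\beta=\delta$. This defines a continuous function with values in $[0,\delta]$. Next, put

$$\nu=\min(|v|,2\sigma),\qquad h=\sigma(\sigma-\nu),$$

$$\chi=\min\{\sigma(w-\sigma^2/L)_+,\ \zeta\},\qquad b=\sigma\min\{\beta,\ w_-,\ (\sigma-|v|)_+\},$$

and define $\psi\in(0,\rho]$ by

$$\gamma P\psi^2=(P-1)(1-\chi)-\nu^2-\gamma h_-^2. \tag{13}$$

The system is

$$f(z)=\big(\psi a,\ s\,[\min(Lw_+,h)+b]\big), \tag{14}$$

with $f(z)=0$ when $a=0$. A superscript $+$ denotes the next state.

*Lemma 2:* Let Assumption 2 hold, let $n\ge2$ and $\lambda\ge L^2$, and let $H$ be sufficiently large in terms of $L$ and $\eta$. For a suitable $\sigma$, every system (14) belongs to $\mathcal F$ and satisfies

$$V^*(x)\le y^2+P(1-\theta^{T-1})s^2. \tag{15}$$

*Proof:* Within this proof, $c$ and $C$ do not depend on $\sigma$.

1) *Lipschitz constant.* As functions of $(\omega,\ln s,w,v)$, the quantities $\psi,h,b$ are $C\sigma$-Lipschitz. They are locally independent of $w$ when $|w|>1$, and of $v$ when $|v|>1$. Hence, almost everywhere, the derivative of $\psi a$ has norm at most $1+C\sigma$, and the gradients of $sh$ and $sb$ have norm at most $C\sigma$.

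On the set $0<Lw<h$, we have $y^+=Ly$ and $\chi=0$, so $a^+$ does not depend on $y$. The Jacobian there is block diagonal, with norm at most $\max(L,1+C\sigma)$. Elsewhere $y^+$ equals $sh$ or $sb$, and the norm is at most $1+C\sigma$ almost everywhere. Also $|f|\le2s$, so $f$ is continuous at $a=0$. For small $\sigma$, it is therefore $L$-Lipschitz.

2) *Cost after release.* Suppose $\sigma\delta\le w_0<\sigma^2$, and apply zero input forever. Then

$$y_{j+1}=\min(Ly_j,\sigma^2s_j),\qquad s_{j+1}\le\rho s_j.$$

Thus $w_{j+1}\ge\min(Mw_j,\sigma^2)$, and the first index $k$ with $w_k\ge\sigma^2$ satisfies $1\le k\le K$.

For $j<k$ we have $y_j=L^jy_0$, and both $y_{k-1}$ and $y_k$ are at most $\sigma^2s_{k-1}$. Since $\gamma L^2\ge g^2$,

$$\sum_{j\le k}\gamma^jy_j^2\le C\sigma^4\theta^ks_0^2.$$

For $j\ge k$, we have $\gamma s_{j+1}^2=\theta(1-\zeta)s_j^2$ and $y_{j+1}=\sigma^2s_j$. Put $X=P\theta\zeta$, so that $c\sigma^3\le X\le P-1$. The total cost is at most

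$$s_0^2\Big[P(1-\theta^k)+C\sigma^4\theta^k+\frac{P(1+\sigma^4)\theta^k}{1+X}\Big]\le Ps_0^2\Big[1-\theta^k\frac{X-C\sigma^4}{1+X}\Big].$$

Choose $\sigma$ so that $C\sigma^4\le\min(X/2,1)$. Using $\theta\le e^{-1/P}$, we find

$$\frac{X-C\sigma^4}{1+X}\ge\frac1{1+4/X}\ge e^{-4/X}\ge\theta^{K_0}.$$

The cost after release is therefore at most

$$P(1-\theta^{K+K_0})s_0^2. \tag{16}$$

3) *Release from any state.* Let $a\ne0$. The direction $\omega$ never changes. Take the index $i$ with $|\omega-\omega_i|<\delta$, or any index if none exists. Apply four inputs.

- An input with $|v|=\sigma$ makes $y=0$.
- An input with $|v|\le\sigma$ keeps $y=0$. By (13), $\ln\psi$ can be chosen in an interval of length at least $\Delta$.
- An input with $\sigma\le|v|\le2\sigma$ makes $w=h/\psi$, which can take any value in $[-\sigma^2,0]$.
- The fourth input has the $v$-coordinate of $p_i$.

Select the third input to match the $w$-coordinate of $p_i$, and then the second to match its first coordinate. At the fourth step, $\pi(z)=p_i$ and $b=\sigma\delta$. The next state has $w=\sigma\delta/\psi$, so part 2 applies.

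Suppose an input with $|v|\le2\sigma$ is followed by a cost of at most

$$s^2h_-^2+P(1-\tau)\psi^2s^2,\qquad 0\le\tau\le1.$$

By (13), the cost including that input is at most

$$y^2+s^2[P-\tau(P-1-\nu^2-\gamma h_-^2)]\le y^2+P(1-\theta^2\tau)s^2. \tag{17}$$

Here we used $\nu^2+\gamma h_-^2\le5\sigma^2\le\theta$ and $P-1-\theta=P\theta^2$.

In the first three steps, $y^+=-sh_-$. We can therefore apply (17) four times, working backward from (16). Since $K+K_0+8\le T-1$, this proves (15). The case $a=0$ is immediate.

4) *Assumption 1.* Equation (14) gives $|y^+|\le\max(L|y|,\sigma|u|)$. Moreover,

$$(P-1)(1-\theta^{T-1})=P\theta-P\theta^T=\gamma\lambda.$$

Combining (13) and (15) yields

$$V^*(f(z))\le L^2(y^2+|u|^2)+\lambda s^2\le\lambda|z|^2.\qquad■$$

*Theorem 2:* Let Assumption 2 hold, and suppose $n\ge2$, $\lambda\ge L^2$, and $Pr^2\le\kappa-1$. There is $C_0=C_0(L,\eta)$ such that, whenever $H\ge C_0P^2$,

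$$\frac{(cH)^d}{P}\le N_{\rm all}\le(CP^2H)^d\ln(P/r). \tag{18}$$

The lower bound holds even within systems for which $\mu_0=0$ is globally exponentially stabilizing.

*Proof:* The upper bound is Theorem 1. For the lower bound, use (14). Zero input stabilizes these systems because $s^+\le\rho s$ and $|y^+|\le s$.

Call $z$ *relevant to $i$* if $a\ne0$ and $|\omega-\omega_i|<\delta$. Call it a *hit for $i$* if, in addition, $\operatorname{dist}(\pi(z),p_i)<\delta$.

1) *Success requires a hit.* Start at $x=(\omega_i,0)$. Until a hit occurs, we have $b=\chi=0$ and $y^+=-sh_-\le0$. For $W(x)=Ps^2+y^2$, equation (13) gives $\gamma W(x^+)=(P-1-\nu^2)s^2$. Therefore

$$W(x)-\gamma W(x^+)\le|z|^2,\qquad\gamma W(x^+)\le\theta W(x), \tag{19}$$

with equality in the first relation when $|v|\le2\sigma$.

Suppose no hit occurs before the earlier of time $K_1=\lceil T+P\ln P\rceil$ and entry into the target ball. At that time $k$, the accumulated cost is at least $P-\gamma^kW(x_k)$. In the target ball, $W<Pr^2\le\kappa-1$. At time $K_1$, we have $\gamma^{K_1}W\le P\theta^{K_1}\le\theta^T<\kappa-1$. Hence

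$$J_r(\omega_i,0)>P-(\kappa-1).$$

On the other hand, (15) gives

$$\kappa V^*(\omega_i,0)\le\kappa(\Lambda-\theta^{T-1})\le P-(\kappa-1).$$

Thus (3) fails.

2) *Hits are unlikely.* Draw the points $p_j$ independently and uniformly from $\mathcal D$. Independently, draw $i$ uniformly from $\{1,\ldots,I\}$. Given $i$, a fixed point is a hit with probability at most

$$q=\frac{2\delta}\Delta\cdot\frac{4\delta}{\sigma^2}\Big(\frac{2\delta}\sigma\Big)^m\le P(C/H)^{m+2}.$$

List the learner's $N$ queries, followed by the first $K_1$ state-input pairs from $(\omega_i,0)$. Each query is relevant to at most one index and is independent of $i$. By Markov's inequality, with probability at least $3/4$, at most $4N/I$ queries are relevant to $i$.

Condition on $i$, all internal randomness, and all hidden points except $p_i$. Up to and including the first hit, the list agrees with the list obtained by deleting the second term of (12) for this index. The latter list does not depend on $p_i$. A union bound shows that the probability of success is at most

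$$\frac14+\Big(\frac{4N}I+K_1\Big)q. \tag{20}$$

Since $T\le C\ln H$ and $H\ge C_0P^2$, we have $K_1\le CH$. As $m+2\ge3$, taking $C_0$ large makes $K_1q\le1/8$. Success with probability $1/2$ then requires $N\ge I/(32q)$. Together with (11), this proves (18). ■

The same obstruction applies to the relative critic error assumed in [3, eq. (33)], already when it is imposed on the initial policy. Let $Q^{\mu_0}(z)$ be the cost of applying $z$ and then zero input.

*Corollary 1:* Under the hypotheses of Theorem 2, let $1\le\kappa_0<(\kappa+1)/2$. Suppose a learner returns, for each system (14) with probability at least $1/2$, a function satisfying

$$Q^{\mu_0}\le\hat Q\le\kappa_0Q^{\mu_0}$$

on the unit ball. Then it uses at least $(cH)^d/P$ samples.

*Proof:* Consider the points with $\omega=\omega_i$, $1/4\le s\le1/2$, and $\pi(z)\in\mathcal D$. At those that are not hits, (19) gives $Q^{\mu_0}=W$. When $\pi(z)=p_i$, equations (16) and (17) give

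$$Q^{\mu_0}\le y^2+\Lambda s^2\le\frac{2W}{\kappa+1}.$$

Thus a point with $\hat Q<W$ exists in this set, and every such point is a hit. Because $Q^{\mu_0}$ is continuous, one can be selected from a fixed countable dense subset. Regard it as one further query and apply (20) with $K_1$ replaced by one. ■

*Corollary 2:* Let $n\ge2$ and fix $L>1$.

1) Let $\gamma=1$ and $r=1/\lambda$, and fix $\kappa>1$. As $\lambda\to\infty$, uniformly in $n$ and $m$,

$$\log_LN_{\rm all}=(n+m)\Big[\lambda\kappa\ln\frac\kappa{\kappa-1}+O(\ln\lambda)\Big].$$

2) In the same setting, if instead $\kappa\to\infty$ with $\ln\kappa=o(\lambda)$, then $\log_LN_{\rm all}\sim(n+m)\lambda$.

3) Fix $n,m,\gamma,\lambda$ with $\lambda\ge L^2$, $\lambda(1-\gamma)<1$, and $\gamma^2\lambda L^2>1+\gamma\lambda$. Let $\kappa=1+\epsilon$ and $r=\epsilon$. As $\epsilon\to0$, $N_{\rm all}$ lies between constant multiples of $\epsilon^{-\alpha d}$ and $\epsilon^{-\alpha d}\ln(1/\epsilon)$, where

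$$\alpha=\frac12+\frac{\ln(\gamma L^2)}{2\ln(1+1/(\gamma\lambda))}>1.$$

*Proof:* By (4), in the three cases respectively,

$$T=\lambda\kappa\ln\frac\kappa{\kappa-1}+O(1),\qquad T\sim\lambda,\qquad T=\frac{\ln(1/\epsilon)}{\ln(1+1/(\gamma\lambda))}+o(1).$$

In each limit, the hypotheses of Theorem 2 eventually hold with a fixed $\eta$. Substitute (4) into (18). ■

*Remark 2:* A grid that determines a Lipschitz model to accuracy of order $1/H$ has about $H^d$ points. On this class, bypassing the model therefore does not improve the exponent. Choosing the experiments adaptively does not improve it either.

## IV. Adaptive Experiments for a Single Initial State

When only one initial state matters, the experiments can follow the reachable set. Throughout this section, $\gamma=1$, $r=1/\lambda$, and $L>1$, $\kappa>1$, and $m$ are fixed. Thus $T$ and $P$ are of order $\lambda$.

Algorithm 1 refines early inputs more than late ones, as in [9], and also merges nearby states.

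**Algorithm 1** Search With State Merging

1. Given the current state $x$, put $s=|x|$ and $\delta_k=\lambda^{-4}L^{k-T}s$. Let $X_0=\{x\}$, with stored cost zero.
2. For $k=0,\ldots,\lfloor T\rfloor$, choose a minimal $\delta_k$-net $A_k$ of $\{|u|\le\sqrt\Lambda s\}$ and evaluate $f$ on $X_k\times A_k$. Partition $\{|y|\le2\sqrt\Lambda s\}$ into as few cells of diameter at most $\delta_{k+1}$ as possible. Form $X_{k+1}$ by keeping the successor with least accumulated cost in each occupied cell, together with its input sequence.
3. Among stored states $y$ with $|y|\le(1-1/(4P))s$, minimize the stored cost plus $P|y|^2$. Append the corresponding inputs to the control sequence.
4. Set $x=y$, and repeat until $|x|<r$.

*Theorem 3:* In the setting of this section, let $\lambda\to\infty$ and $n\to\infty$ at arbitrary relative rates. Then

$$\log_LN_{\rm one}\sim E:=n\Big(\sqrt{T^2+\frac{n^2}{m^2}}-\frac nm\Big). \tag{21}$$

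Algorithm 1 attains this exponent. In particular, $E\sim nT$ when $n/T\to0$, and $E\sim mT^2/2$ when $n/T\to\infty$.

*Proof:* Put $S=E/n$. Then $0<S<T$ and

$$E=nS=\frac m2(T^2-S^2). \tag{22}$$

1) *Correctness of Algorithm 1.* In one round, take the optimal trajectory and the time $t$ from Lemma 1. Round each optimal input to $A_k$, and replace the resulting successor by the representative of its cell. The state errors satisfy

$$e_{k+1}\le L(e_k+\delta_k)+\delta_{k+1}.$$

Hence $e_k\le2k\delta_k=O(\lambda^{-3})s$, and the successors remain in the partitioned ball. Replacement never increases the stored cost.

Since $|z_k|\le\sqrt\Lambda s$, some stored $y$ has norm at most $\rho s+O(\lambda^{-3})s$ and objective exceeding the left side of (5) by at most $O(\lambda^{-3/2})s^2$. The slack in (5) is at least $(\kappa-1)s^2/P$. For large $\lambda$, Step 3 is therefore feasible, with minimum at most $\kappa V^*(x)$.

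Every stored sequence is a true trajectory, and $\kappa V^*(y)\le P|y|^2$. Backward induction over the rounds gives $J_r(e_1)\le\kappa V^*(e_1)$. There are $O(\lambda\ln\lambda)$ rounds.

2) *Number of queries.* Volume estimates give

$$|A_k|\le(\lambda^5L^{T-k})^m,\qquad |X_k|\le\min\Big\{\prod_{j<k}|A_j|,\ (\lambda^5L^{T-k})^n\Big\}.$$

With $S'=T-k$, it follows that

$$\log_L(|X_k||A_k|)\le\min\Big\{\frac m2(T^2-S'^2)+O(T\ln\lambda),\ (n+m)(S'+O(\ln\lambda))\Big\}.$$

Pass to a subsequence on which $n/T$ has a limit in $[0,\infty]$. If the limit is zero, the second bound is at most $(1+o(1))E$. If it is infinite, the first bound is. Otherwise, use the first bound for $S'\ge S$ and the second for $S'<S$. By (22), this gives $E+O(T\ln\lambda)=(1+o(1))E$. Summing over depths and rounds proves the upper bound.

3) *A large separated reachable set.* For the lower bound, we may assume $n\le T^{3/2}$. Further coordinates can be mapped to zero, and discarding them changes $E$ by a factor $1+o(1)$. Then $S$ is at least of order $\sqrt T$, and $T-S\to\infty$.

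Fix $\varepsilon\in(0,1)$ and $G\in(1,L)$. Put

$$q=T^{1/4},\qquad R=G^q,\qquad B=\lfloor R/2\rfloor,\qquad\tau=\lambda^{-2},$$

$$k=\lfloor(1-\varepsilon)(T-S)\rfloor,\qquad h=\Big\lfloor\frac{(1-\varepsilon)S}q\Big\rfloor,\qquad h_j=h+\Big\lfloor\frac{k-j}q\Big\rfloor.$$

At step $j=1,\ldots,k$, a *code input* is a vector $v\in\mathbb R^m$ whose coordinates have the form

$$\tau^2R^{-h}G^{j-k}\sum_{l=0}^{h_j-1}d_lR^l,\qquad d_l\in\{0,\ldots,B-1\}.$$

Each coordinate is at most $\tau^2$. By (22), the total number $D=m\sum_jh_j$ of digits satisfies

$$qD\sim(1-\varepsilon)^2E,\qquad D/h\sim(1-\varepsilon)n. \tag{23}$$

We store these digits in $n-3$ columns, each having positions $0,\ldots,h-1$. Each scalar input receives one column, in which its lowest $h$ digits keep their positions. The remaining digits fill further columns in any order. By (23), there is enough room for large $\lambda$. No digit moves to a higher position.

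For a code input $v$ at step $j$, define $\Psi_j(v)\in\mathbb R^{n-3}$ as follows. A digit $d_l$ assigned to position $l'$ contributes $\tau^3R^{-h}G^{j-k}d_lR^{l'}$ to its column.

For integers $|c_l|\le B-1$, the terms below the highest nonzero term of $\sum c_lR^l$ have total magnitude at most half of that term. Hence

$$\sum_l|c_l|R^l\le3\Big|\sum_lc_lR^l\Big|. \tag{24}$$

Thus $\Psi_j$ is well defined and $3\tau\sqrt m$-Lipschitz.

Add a clock coordinate and define a partial transition map on $\mathbb R^{n-2}$ by

$$\Phi\big(((j-1)\tau,\xi'),v\big)=\big(j\tau,\ G\xi'+\Psi_j(v)\big).$$

Its domain consists of the code inputs at step $j$ and the states reached from zero by $j-1$ code inputs. Every column remains at most $\tau^3$. By (24), the set $\Xi$ reached after $k$ steps has $B^D$ points and is $2\delta$-separated, where $\delta=\tau^3R^{-h}/6$.

Fix a small $\sigma>0$ and an input $v^\circ$ of norm $\sigma$. Define a reset by $\Phi(\cdot,v^\circ)=0$. The partial map is $(G+o(1))$-Lipschitz, as the three possible comparisons show.

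- For equal clocks, this follows from the bound on $\Psi_j$.
- For different clocks, the clock difference is at least $\tau$, whereas the column vectors have norm at most $\sqrt n\tau^3=o(\tau)$.
- For a reset and a code input, the inputs differ by at least $\sigma-o(1)$, whereas the outputs differ by $o(1)$.

Kirszbraun's theorem [15] states that a Lipschitz map from a subset of a Euclidean space into another extends to the whole space with the same constant. Extend $\Phi$ in this way, and project its values onto the ball of radius $\sigma$.

4) *The hard systems.* Write $x=(a,\xi,y)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ and $s=|a|$. Let $\bar\xi$ and $v$ be the projections of $\xi/s$ and $u/s$ onto the balls of radius $\sigma$. Let $w$ be the projection of $y/s$ onto $[0,\sigma]$. For $p\in\Xi$, define

$$f_p(z)=\rho(1-\sigma w)s\,\Big(1,\ \Phi(\bar\xi,v),\ \min\{\sigma,\,Gw+\sigma(\delta-|\bar\xi-p|)_+\}\Big),$$

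with $f_p=0$ at $a=0$. Almost everywhere, its Jacobian is within $O(\sigma)$ of a block diagonal matrix whose blocks have norms at most $1$, $G+o(1)$, and $G$. The map is continuous, so it is $L$-Lipschitz for small $\sigma$ and large $\lambda$.

From any state with $a\ne0$, apply the reset, the code for $p$, and then zero input, all in the normalized variable $v$. One step after reaching $p$, we have $w\ge\sigma\delta$. Thus $w=\sigma$ after at most

$$K=k+\lceil\log_G(1/\delta)\rceil+2\le(1-\varepsilon)T+O(\ln\lambda)$$

steps. From then on, $s$ shrinks by at least the factor $1-\sigma^2$ per step. Therefore

$$V^*(x)\le|x|^2+(1+3\sigma^2)\big[P(1-\theta^K)+\sigma^{-2}\big]s^2.$$

Now

$$\limsup\frac{P(1-\theta^K)}\lambda\le\kappa\big[1-(1-1/\kappa)^{1-\varepsilon}\big]<1.$$

For small $\sigma$, there is thus a fixed $c_1>0$ such that $V^*(x)\le|x|^2+(1-c_1)\lambda s^2$ for large $\lambda$. Since $|f_p|^2\le2s^2$ and $s^+\le s$, every $f_p$ belongs to $\mathcal F$.

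5) *Counting hits.* Call $z$ a hit if $a\ne0$ and $|\bar\xi-p|<\delta$. From $e_1$, a trajectory without hits has $w=0$ and $s_j=\rho^j$. If its first $\lceil\lambda^2\rceil$ steps contain no hit, then

$$J_r(e_1)\ge P\big(1-\max(r^2,\theta^{\lambda^2})\big)=(1-o(1))\kappa\lambda>\kappa V^*(e_1).$$

Draw $p$ uniformly from $\Xi$. Each point is a hit for at most one $p$, and all observations before the first hit agree with those of the system without the bump. The probability of success is therefore at most $(N+\lceil\lambda^2\rceil)/B^D$. By (23),

$$\ln N_{\rm one}\ge(1-o(1))(1-\varepsilon)^2E\ln G.$$

Letting $\varepsilon\to0$ and $G\to L$ proves (21). ■

## V. Numerical Illustration

Table I evaluates (4) for $\gamma=1$, $L=2$, and $\lambda=49$. The entries come from the formulas and are not simulation results. They omit the prefactors in (18), which have not been optimized.

**TABLE I.** Horizon and resolution for several cost ratios

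| $\kappa$ | $T$ | $\log_{10}H$ |
|---|---|---|
| 10 | 52.6 | 15.9 |
| 2 | 69.0 | 20.9 |
| 1.1 | 130.7 | 39.9 |
| 1.01 | 230.7 | 70.5 |

Even a tenfold allowance in cost leaves the horizon near $\lambda$.

For a single initial state, $E/(nT)$ compares the exponent of Theorem 3 with the leading exponent for all initial states. It equals $0.905$, $0.414$, and $0.050$ when $n/(mT)$ equals $0.1$, $1$, and $10$, respectively.

## VI. Conclusion

For deterministic Lipschitz systems with quadratic utility, we obtained matching exponents for the number of noise-free transitions needed for near-optimal control under the standard cost condition of ADP. In the regimes of Corollary 2, offline Q-iteration attains the best exponent for control from all initial states. For one initial state, Theorem 3 gives the exact gain in the exponent from adaptive experiments as the dimension and $\lambda$ grow.

The prefactors in (18) do not match. The lower bounds do not cover scalar states, smoother classes of dynamics, or parameters outside Assumption 2, and noisy observations are not treated.
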